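# Best Constants for Regularization Methods That Are Order Optimal in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order optimality results for regularization with unbounded operators have the feature that the method does not depend on the norm in which the error is measured. We ask how close a single method can come to the best possible error in all norms at once. The question is answered for equations in real Hilbert spaces with a known noise level and known bounds on $m-1$ regularizing operators. In the worst case over such problems, the best constant is $2/\sqrt3$ for $m=2$, $3/\sqrt5$ for $m=3$, and $2-2/m$ for $m\ge4$. Linear methods achieve it if and only if $m\le4$. For $m\ge4$ the best constant for linear methods is $(1+\sqrt m)/2$, and Tikhonov regularization achieves it. For one regularizing operator with closed range, explicit spectral methods give $2/\sqrt3$ in place of the classical $\sqrt2$, and no ill-posed problem admits a smaller constant for all small noise levels.

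## 1 Introduction and Preliminaries

Consider an operator equation
$$Tx=y,$$
where $T:X\to Y$ is a bounded linear operator between Hilbert spaces, and only an element $v$ with $\|y-v\|\le\delta$ is available. All spaces in this paper are real. When the equation is ill-posed, stability is restored by prior bounds on the solution.

Let $m\ge2$, and let $L_j:D(L_j)\subseteq X\to Z_j$, $j=2,\dots,m$, be closed linear operators into Hilbert spaces. We assume that $D=\bigcap_jD(L_j)\neq\{0\}$ and that, for some $\gamma>0$,
$$\|Tx\|^2+\sum_{j=2}^m\|L_jx\|^2\ge\gamma\|x\|^2,\qquad x\in D.\tag{1.1}$$
The solution is supposed to lie in
$$M=\{x\in D:\|L_jx\|\le\rho_j,\ j=2,\dots,m\}.$$
The positive numbers $\delta,\rho_j$ are known. Counting the bound on the noise, we call this a *problem with $m$ constraints*. We say that $x$ is *consistent* with $v$ if $x\in M$ and $\|Tx-v\|\le\delta$. A *method* is any map $R:Y\to X$.

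Call a norm $\|\cdot\|_*$ on $X$ *admissible* if it comes from an inner product and is equivalent to the given norm. For such a norm let
$$E_*(R)=\sup\{\|x-Rv\|_*: x\text{ is consistent with }v\},\qquad E_*(M,\delta)=\inf_RE_*(R),$$
$$e_*(M,\delta)=\sup\{\|x\|_*:x\in M,\ \|Tx\|\le\delta\}.$$

For $m=2$, Nair [10] proved estimates
$$E_*(R)\le\kappa\,e_*(M,\delta)\tag{1.2}$$
for a class of spectral methods, with no condition linking $T$ and $L_2$ beyond (1.1). His proof bounds only $T(x-Rv)$ and $L_2(x-Rv)$. Hence the same method and the same $\kappa$ serve for every admissible norm. For Tikhonov regularization, (1.2) holds with $\kappa=\sqrt2$ (Miller [9], Mair [7]), and the independence of the error norm goes back to [9]. With $m$ constraints that argument gives $\sqrt m$, while choosing any consistent element gives $2$.

If $m=2$ and one Hilbert norm is fixed in advance, an exactly optimal method is obtained by tuning the Tikhonov parameter to that norm (Melkman and Micchelli [8]; see also Foucart and Liao [3]). We ask what must be lost when the norm is not fixed in advance. Define
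$$\kappa(R)=\sup\frac{E_*(R)}{e_*(M,\delta)},$$
the supremum being over all admissible norms. Let $\kappa_m$ be the supremum of $\inf_R\kappa(R)$ over all problems with $m$ constraints. Define $\kappa_m^{\rm lin}$ in the same way, allowing only bounded linear methods. Let $\kappa_m^{\rm Tik}$ be the supremum of $\kappa(R)$ for the Tikhonov method, in which $Rv$ minimizes
$$\|Tx-v\|^2+\sum_{j=2}^m(\delta/\rho_j)^2\|L_jx\|^2,\qquad x\in D.\tag{1.3}$$

**THEOREM 1.1** *The three constants have the following values.*

| | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| $\kappa_m$ | $2/\sqrt3$ | $3/\sqrt5$ | $2-2/m$ |
| $\kappa_m^{\rm lin}$ | $2/\sqrt3$ | $3/\sqrt5$ | $(1+\sqrt m)/2$ |
| $\kappa_m^{\rm Tik}$ | $(1+\sqrt2)/2$ | $(1+\sqrt3)/2$ | $(1+\sqrt m)/2$ |

Note that
$$\frac{1+\sqrt m}2-\Big(2-\frac2m\Big)=\frac{(\sqrt m-2)^2(\sqrt m+1)}{2m}.$$
So, in this worst case sense, linear methods are best possible exactly when $m\le4$. The method (1.3) is best among linear methods exactly when $m\ge4$, and best among all methods only when $m=4$.

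In Section 2 we remove the error norm from the question. Upper bounds are proved in Section 3 and lower bounds in Section 4. In Section 5 we return to the class of methods in [10].

## 2 The Reduction

Let $H=H_1\oplus\dots\oplus H_m$, where $H_1=Y$ and $H_j=Z_j$ for $j\ge2$. Besides its Hilbert norm $\|\cdot\|$, we use on $H$ the norm
$$|h|=\max_j\|h_j\|,$$
and we write $|P|$ for the corresponding operator norm. For $x\in D$ and $v\in Y$ put
$$Sx=\Big(\frac{Tx}\delta,\frac{L_2x}{\rho_2},\dots,\frac{L_mx}{\rho_m}\Big),\qquad\bar v=\Big(\frac v\delta,0,\dots,0\Big).$$
Then $x$ is consistent with $v$ if and only if $|Sx-\bar v|\le1$. The operator $S$ is closed and, by (1.1), bounded below. Hence its range $V$ is closed and $S^{-1}:V\to X$ is bounded. We set $|Sx|=\infty$ for $x\notin D$.

**PROPOSITION 2.1** *For every method $R$,*
$$\sup_{\|\cdot\|_*}\frac{E_*(R)}{E_*(M,\delta)}=\kappa(R)=\sup\{|S(x-Rv)|:x\text{ is consistent with }v\}.$$

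*Proof.* The set $K=\{x:|Sx|\le1\}$ is convex and symmetric. It is weakly compact, being the image under $S^{-1}$ of a closed bounded convex set. If $x\in K$, both $x$ and $-x$ are consistent with $0$. Therefore
$$E_*(M,\delta)\ge\sup_{x\in K}\|x\|_*=e_*(M,\delta).$$
It follows that the three quantities in the statement are in nondecreasing order.

Suppose that the first of them is $k<\infty$. Fix $f\in X$ and $\varepsilon>0$, and put
$$\|x\|_*^2=\langle x,f\rangle^2+\varepsilon^2\|x\|^2,\qquad \psi(f)=\max_{x\in K}\langle x,f\rangle.$$
The set $K_v$ of elements consistent with $v$ is convex, and $K_v-K_v\subseteq2K$. If it is nonempty, $\langle\cdot,f\rangle$ maps it onto an interval of length at most $2\psi(f)$. The method that selects an element of $K_v$ mapped to the midpoint shows that
$$E_*(M,\delta)\le\psi(f)+2\varepsilon\sup_{x\in K}\|x\|.$$
Letting $\varepsilon\to0$, we get $\langle x-Rv,f\rangle\le k\psi(f)$ for all $x\in K_v$. Since $f$ is arbitrary, the separation theorem gives $x-Rv\in kK$. $\square$

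Thus $\kappa(R)$ is also the exact factor lost against the best method for each norm. Moreover, (1.2) holds with $\kappa=\kappa(R)$ for every seminorm on $D$.

If $P$ is a bounded linear projection of $H$ onto $V$, then $Rv=S^{-1}P\bar v$ is a bounded linear method with $S(x-Rv)=P(Sx-\bar v)$. Hence
$$\kappa(R)\le|P|.\tag{2.1}$$
The Tikhonov method corresponds to the orthogonal projection, because (1.3) equals $\delta^2\|Sx-\bar v\|^2$.

## 3 Order Optimality in Every Norm

From now on $\theta=1-1/m$.

### 3.1 Results for linear methods

The statements on projections below hold for any closed subspace $V$ of any sum $H$ of $m$ Hilbert spaces. The first uses the reflection argument of Sobczyk [11].

**PROPOSITION 3.1** *The orthogonal projection $P$ onto $V$ satisfies $|P|\le(1+\sqrt m)/2$. Moreover, $\kappa_m^{\rm Tik}=(1+\sqrt m)/2$.*

*Proof.* The reflection $U=2P-I$ is an isometry, so $|Uh|\le\|h\|\le\sqrt m\,|h|$. Since $P=(I+U)/2$, this and (2.1) give the upper bounds.

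For the lower bound, let $e_1=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$ in $\mathbb R^m$. Let $X$ be the hyperplane orthogonal to $e_1-\mathbf 1/\sqrt m$. Take $T,L_2,\dots,L_m$ to be the coordinate functionals, and $\delta=\rho_j=1$. Then $V=X$ and $U\mathbf 1=\sqrt m\,e_1$, so $|P\mathbf 1|=(1+\sqrt m)/2$. As $e_1\notin X$, we can write $\mathbf 1=Sx-\bar v$, and then $x$ is consistent with $v$. Proposition 2.1 completes the proof. $\square$

For $m=2,3$ an oblique projection does better. It is obtained from a nonlinear operator equation.

**Lemma 3.2** *Let $Q_1,\dots,Q_m$ be nonnegative self-adjoint operators on a Hilbert space with $\sum_jQ_j=I$. There is a bounded self-adjoint operator $\Omega\ge(1+\theta)I$ such that*
$$2\theta\sum_{j=1}^mQ_j(\Omega-Q_j)^{-1}=I.\tag{3.1}$$

*Proof.* If $m=2$, then $Q_1,Q_2$ commute and $0\le Q_1Q_2\le I/4$. Put $\Omega=I+(I-3Q_1Q_2)^{1/2}\ge\frac32I$. On clearing denominators, (3.1) becomes $\Omega^2-2\Omega+3Q_1Q_2=0$, which holds.

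Let $m\ge3$, and put $a=2\theta-1>0$ and $b=a+2\theta/a$. Let $\mathcal B$ be the set of self-adjoint operators $B$ with $aI\le B\le bI$. Since $\sum_jQ_j^2\le I$, the formula
$$\Psi(B)=aI+2\theta\sum_jQ_j(B+I-Q_j)^{-1}Q_j$$
defines a norm continuous map of $\mathcal B$ into itself.

For $0<t\le1$, call $B,B'\in\mathcal B$ *$t$-close* if $tB\le B'$ and $tB'\le B$. This implies $\|B-B'\|\le(1-t)b$. It also implies $t(B+I-Q_j)\le B'+I-Q_j$, and hence
$$t(B'+I-Q_j)^{-1}\le(B+I-Q_j)^{-1}.$$
Consequently
$$\Psi(B)\ge t\Psi(B')+(1-t)aI\ge t'\Psi(B'),\qquad\text{where }1-t'=(1-a/b)(1-t).$$
By symmetry, $\Psi(B)$ and $\Psi(B')$ are $t'$-close. Any two elements of $\mathcal B$ are $(a/b)$-close. So the iterates $B_0=aI$, $B_{n+1}=\Psi(B_n)$ satisfy
$$\|B_{n+1}-B_n\|\le b(1-a/b)^{n+1},$$
and converge to a fixed point $B$. For $\Omega=I+B$ the fixed point equation reads
$$\Omega=2\theta\sum_j\big[Q_j+Q_j(\Omega-Q_j)^{-1}Q_j\big]=2\theta\sum_jQ_j(\Omega-Q_j)^{-1}\Omega.$$
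Cancelling $\Omega$ gives (3.1).

It remains to bound $\Omega$ from below. Since $Q_j(\Omega-Q_j)^{-1}=\Omega(\Omega-Q_j)^{-1}-I$, equation (3.1) and the operator convexity of the inverse give
$$\frac{2m-1}{2m-2}\,\Omega^{-1}=\frac1m\sum_j(\Omega-Q_j)^{-1}\ge\Big(\Omega-\frac1mI\Big)^{-1}.$$
Taking inverses, we obtain $\frac{2m-2}{2m-1}\Omega\le\Omega-\frac1mI$. This is the inequality $\Omega\ge(1+\theta)I$. $\square$

**THEOREM 3.3** *There is a linear projection $P$ of $H$ onto $V$ with*
$$|P|\le\frac m{\sqrt{2m-1}}.$$
*In particular, every problem with $m$ constraints has a bounded linear method with $\kappa(R)\le m/\sqrt{2m-1}$.*

*Proof.* Let $J:V^\perp\to H$ be the inclusion, with components $J_j:V^\perp\to H_j$. The operators $Q_j=J_j^*J_j$ sum to the identity on $V^\perp$. With $\Omega$ from Lemma 3.2, define
$$(Ph)_i=h_i-2\theta J_i(\Omega-Q_i)^{-1}J^*h,\qquad i=1,\dots,m.$$
If $h\in V$, then $J^*h=0$ and $Ph=h$. For every $h\in H$, (3.1) gives
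$$J^*Ph=J^*h-2\theta\sum_iQ_i(\Omega-Q_i)^{-1}J^*h=0,$$
so $Ph\in V$. Thus $P$ is a projection onto $V$.

Fix $i$ and a unit vector $f\in H_i$. Let $u=2\theta(\Omega-Q_i)^{-1}J_i^*f\in V^\perp$ and $u_j=J_ju$. For $|h|\le1$ we have
$$\langle(Ph)_i,f\rangle=\langle h_i,f\rangle-\langle h,u\rangle\le\|f-u_i\|+\sum_{j\ne i}\|u_j\|.\tag{3.2}$$
The lower bound on $\Omega$ yields
$$2\theta\langle f,u_i\rangle=\langle(\Omega-Q_i)u,u\rangle\ge\theta\|u_i\|^2+(1+\theta)\sum_{j\ne i}\|u_j\|^2,$$
that is,
$$\|f-u_i\|^2+\frac{1+\theta}\theta\sum_{j\ne i}\|u_j\|^2\le1.$$
By the Cauchy–Schwarz inequality, the right side of (3.2) is at most
$$\Big(1+\frac{(m-1)\theta}{1+\theta}\Big)^{1/2}=\frac m{\sqrt{2m-1}}.$$
The last assertion follows from (2.1). $\square$

### 3.2 Result for nonlinear methods

Let
$$\varphi(\beta)=1-\beta^2+\theta^2(1+\beta)^2,\qquad c_m=\max_{0\le\beta\le1}\varphi(\beta)^{1/2}.$$
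The concave quadratic $\varphi$ has its vertex at $\theta^2/(1-\theta^2)$. This number is $1/3$ for $m=2$, is $4/5$ for $m=3$, and exceeds $1$ for $m\ge4$. Therefore
$$c_2=\frac2{\sqrt3},\qquad c_3=\frac3{\sqrt5},\qquad c_m=2-\frac2m\quad(m\ge4).\tag{3.3}$$

**THEOREM 3.4** *Every problem with $m$ constraints has a method with $\kappa(R)\le c_m$.*

*Proof.* Fix $v$ such that
$$C=\{Sx-\bar v:x\text{ is consistent with }v\}$$
is nonempty. This is a closed convex subset of $\{h:|h|\le1\}$. By Proposition 2.1 it suffices to find $c\in C$ with $|h-c|\le c_m$ for all $h\in C$, and to set $Rv=S^{-1}(c+\bar v)$. The sets $\{c\in C:|h-c|\le c_m\}$ are weakly compact. So we need only treat $h$ in a finite set $F\subseteq C$.

By the minimax theorem,
$$\min_{c\in\operatorname{conv}F}\ \max_{h\in F}|h-c|^2=\max_\mu\ \min_{c\in\operatorname{conv}F}\ \sum_{h,i}\mu(h,i)\|h_i-c_i\|^2,\tag{3.4}$$
where $\mu$ runs over the probability measures on $F\times\{1,\dots,m\}$. Write $\mu(h,i)=w_i\mu_i(h)$, where each $\mu_i$ is a probability measure on $F$, $w_i\ge0$ and $\sum_iw_i=1$. Put
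$$b^i=\sum_h\mu_i(h)h,\qquad c=\frac1m\sum_ib^i,\qquad\beta_i=\|b^i_i\|\le1.$$
Then $c\in\operatorname{conv}F$, and
$$\|b^i_i-c_i\|\le\frac1m\sum_{k\ne i}\|b^i_i-b^k_i\|\le\theta(1+\beta_i).$$
Hence, for each $i$,
$$\sum_h\mu_i(h)\|h_i-c_i\|^2=\sum_h\mu_i(h)\|h_i\|^2-\beta_i^2+\|b^i_i-c_i\|^2\le\varphi(\beta_i)\le c_m^2.$$
Thus (3.4) is at most $c_m^2$. $\square$

**Remark.** Theorem 3.4 is an existence statement, and we do not claim that its method is continuous. For $m\le4$ the same constant is given by the bounded linear methods of Section 3.1.

## 4 Sharpness of the Constants

### 4.1 Result for arbitrary methods

**THEOREM 4.1** *For each $m\ge2$ there is a problem with $m$ constraints for which every method has $\kappa(R)\ge c_m$.*

*Proof.* Write the elements of $H=(\mathbb R^2)^m$ as $h=((s_j,t_j))_{j=1}^m$. Let $X=\{h:\sum_js_j=0\}$, $Tx=x_1$, $L_jx=x_j$ and $\delta=\rho_j=1$. Choose $\beta\in[0,1]$ with $\varphi(\beta)=c_m^2$, and let $v=(1+\beta-m,0)$. As $x$ runs over $X$, the vector $Sx-\bar v$ runs over all $h$ with $\sum_js_j=m-1-\beta$.

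Put $c=SRv-\bar v$. For some $i$, the first coordinate of $c_i$ is at least $(m-1-\beta)/m$. Define $h^\pm$ by
$$h^\pm_i=\big(-\beta,\pm\sqrt{1-\beta^2}\big),\qquad h_j^\pm=(1,0)\quad(j\ne i).$$
Both vectors arise from elements consistent with $v$. By Proposition 2.1,
$$\kappa(R)^2\ge\frac12\sum_\pm\|h_i^\pm-c_i\|^2\ge1-\beta^2+\Big(\beta+\frac{m-1-\beta}m\Big)^2=\varphi(\beta).\qquad\square$$

### 4.2 Result for linear methods

Let $\Sigma_m$ be the set of $\sigma\ge2$ such that $\sigma I$ is a sum of $m$ orthogonal projections on some $\mathbb R^N$, $N\ge1$. The next lemma belongs to the theory of Kruglyak, Rabanovich and Samoilenko [6]. We include a proof of the case we need.

**Lemma 4.2** *For $m\ge5$, the number $\sigma_m=2\sqrt m/(\sqrt m-1)$ lies in the closure of $\Sigma_m$.*

*Proof.* The projections onto two lines in a plane at angle $\phi$ have a sum with eigenvalues $1\pm\cos\phi$. Hence a diagonal matrix whose entries lie in $[0,2]$ and are symmetric about $1$, with multiplicities, is a sum of two orthogonal projections.

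Let $0\le p\le q$ be integers, with $q\ge1$. For $k=0,\dots,q-1$ put
$$a_k=1+\frac{k-(q-1)/2}q,\qquad b_k=2-a_{(k-p)\bmod q}.$$
Let $\epsilon_k=1$ for $k<p$, and $\epsilon_k=0$ otherwise. Then $a_k+b_k+\epsilon_k=2+p/q$ for all $k$, and the preceding observation applies to $\operatorname{diag}(a_k)$ and $\operatorname{diag}(b_k)$. So $\Sigma_5$ contains all rationals in $[2,3]$. Adding the projections $0$ and $I$ as needed, we see that $\Sigma_m$ contains all rationals in $[2,4]$ when $m\ge6$. As $2<\sigma_m<4$, only $m=5$ remains.

Suppose $\sum_{j=1}^5\Pi_j=\sigma I$ on $\mathbb R^N$, with $\sigma\ge2$. Then $Jx=\sigma^{-1/2}(\Pi_jx)_j$ is an isometry into $\bigoplus_j\operatorname{ran}\Pi_j$, a space of dimension $\sigma N>N$. The nonzero projection $P=I-JJ^*$ has diagonal blocks $(1-1/\sigma)I$. If $F_j$ are the coordinate projections, the operators $\frac\sigma{\sigma-1}PF_jP$ are therefore orthogonal projections on $\operatorname{ran}P$ with sum $\frac\sigma{\sigma-1}I$. Passing to their complements, we get
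$$5-\frac\sigma{\sigma-1}\in\Sigma_5.$$
The map $\sigma\mapsto5-\sigma/(\sigma-1)$ is increasing. Its iterates starting at $3$ increase to the fixed point $(5+\sqrt5)/2=\sigma_5$. $\square$

**THEOREM 4.3** *If $m\ge5$, then $\kappa_m^{\rm lin}\ge(1+\sqrt m)/2$.*

*Proof.* Let $\sigma\in\Sigma_m$ and $\sum_j\Pi_j=\sigma I$. Replace $\Pi_j$ by $\bigoplus_\pi\Pi_{\pi(j)}$, where $\pi$ runs over all permutations of the indices, and call the new dimension $N$. Then $d=\operatorname{tr}\Pi_j$ is independent of $j$, and $\operatorname{tr}\Pi_i\Pi_j$ is the same for all $i\ne j$. Taking traces gives
$$md=\sigma N,\qquad\operatorname{tr}\Pi_i\Pi_j=\eta^2d\quad(i\ne j),\qquad\text{where }\eta=\Big(\frac{\sigma-1}{m-1}\Big)^{1/2}.$$
Put $\zeta=(\sigma-1)/\eta=\sqrt{(m-1)(\sigma-1)}>1$.

Let $\mathcal M$ be the space of $N\times N$ matrices with the Frobenius inner product. Left multiplication by $\Pi_j$ is an orthogonal projection on $\mathcal M$. For $t>0$ consider the problem
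$$X=\bigoplus_{j=1}^m\Pi_j\mathcal M,\qquad Tx=(x_1,t\Lambda x),\qquad L_jx=x_j,\qquad\delta=\rho_j=1,$$
where $\Lambda x=\sum_jx_j$ and $Y=\Pi_1\mathcal M\oplus\mathcal M$.

Let $R$ be a linear method, and put $k=\kappa(R)$. Define $G:\mathcal M\to X$ by $GB=R(0,tB)$, with components $G_j$. If $\max_j\|x_j\|\le1$, then $x$ is consistent with $(0,t\Lambda x)$. By Proposition 2.1 and homogeneity, all $x\in X$ and all $i$ satisfy
$$\|x_i-G_i\Lambda x\|\le k\max_j\|x_j\|,\tag{4.1}$$
$$\|\Lambda x-\Lambda G\Lambda x\|\le\frac kt\max_j\|x_j\|.\tag{4.2}$$

Let $O$ be uniformly distributed over the signed permutation matrices. Its entries are uncorrelated, with mean zero and variance $1/N$. Hence, for every linear operator $F$ on $\mathcal M$, with trace $\operatorname{Tr}F$,
$$\mathbb E\langle FO,O\rangle=\frac1N\operatorname{Tr}F.\tag{4.3}$$

First take $x_j=\Pi_jO/\sigma$ in (4.2). Then $\Lambda x=O$ and $\|x_j\|\le\|O\|=\sqrt N$. It follows that $\langle\Lambda GO,O\rangle\ge N(1-k/t)$, and so
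$$\frac1N\operatorname{Tr}(\Lambda G)\ge N\Big(1-\frac kt\Big).\tag{4.4}$$

Next fix $i$, and take
$$x_i=\Pi_iO,\qquad x_j=-\eta^{-1}\Pi_j\Pi_iO\quad(j\ne i).$$
Every component has norm $\sqrt d$, and $\Lambda x=(1-\zeta)\Pi_iO$. Pairing the vector in (4.1) with $\Pi_iO$, we obtain
$$d+(\zeta-1)\langle G_i(\Pi_iO),\Pi_iO\rangle\le kd.$$
Since $G_i$ takes its values in $\Pi_i\mathcal M$, (4.3) shows that this inner product has mean $N^{-1}\operatorname{Tr}G_i$. Take means, sum over $i$, use (4.4), and divide by $md=\sigma N$. This gives
$$1+\omega\Big(1-\frac kt\Big)\le k,\qquad\text{where }\omega=\frac{\zeta-1}\sigma.$$
Thus $\kappa_m^{\rm lin}\ge(1+\omega)/(1+\omega/t)$ for every $t>0$, and so $\kappa_m^{\rm lin}\ge1+\omega$.

Finally let $\sigma\to\sigma_m$, as Lemma 4.2 permits. Then $\zeta\to\sqrt m+1$ and $\omega\to(\sqrt m-1)/2$. $\square$

*Proof of Theorem 1.1.* The first row follows from (3.3) and Theorems 3.4 and 4.1. The third row is Proposition 3.1. In the second row, the upper bounds come from Theorem 3.3 for $m=2,3$, and from Proposition 3.1 for $m\ge4$. The lower bounds come from Theorem 4.1 for $m\le4$, and from Theorem 4.3 for $m\ge5$. $\square$

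Combining Theorem 1.1 with Section 3.1 and (2.1), we also obtain the following.

**COROLLARY 4.4** *Let $m\ge2$. The least $\lambda$ such that every closed subspace of every $\ell_\infty$-sum of $m$ real Hilbert spaces is the range of a projection of norm at most $\lambda$ is $2/\sqrt3$ for $m=2$, $3/\sqrt5$ for $m=3$, and $(1+\sqrt m)/2$ for $m\ge4$.*

**Remarks.** The examples above are finite dimensional, but Theorem 1.1 is unchanged if $T$ is required to have nonclosed range and the $L_j$ to be unbounded. Indeed, form the orthogonal sum of an example with any such problem having the same $m,\delta,\rho_j$. A method for the sum gives, by restriction and projection, a method of the same kind for the example. By Proposition 2.1 its constant is no larger.

The case of one-dimensional summands is classical. There $2-2/m$ is the constant of Bohnenblust [1], and $(1+\sqrt m)/2$ is the bound of Sobczyk [11]. Equality in the finer bound of König, Lewis and Lin [5] requires an equiangular tight frame (see also [2]), and such frames exist only for special parameters. The proof of Theorem 4.3 adapts the trace argument of that theory. With Hilbert summands, subspaces replace lines, and symmetrization supplies the equal angles.

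## 5 Spectral Methods Using One Unbounded Operator

Let $m=2$, and write $L,\rho$ for $L_2,\rho_2$. As in [10], we assume in this section that $L$ has closed range, which we denote by $Z$.

Let $X_0$ be the Hilbert space $D$ with inner product $\langle Tx,Tx'\rangle+\langle Lx,Lx'\rangle$. Let $L_0:X_0\to Z$ be the operator induced by $L$, and let $\hat T$ be the restriction of $T$ to $\ker L$. By (1.1), $\hat T$ is injective with closed range. With $\dagger$ denoting the Moore–Penrose inverse, put $A=TL_0^\dagger:Z\to Y$. The methods studied in [10] are
$$R_\alpha v=\hat T^\dagger v+L_0^\dagger g_\alpha(A^*A)A^*v.$$

Let $\Pi$ be the orthogonal projection of $Y$ onto $T(\ker L)$. For $u\in\ker L$ and $z\in Z$ we have $\langle Tu,Az\rangle=\langle u,L_0^\dagger z\rangle_{X_0}=0$. Hence
$$\Pi A=0,\qquad T(D)=\operatorname{ran}\Pi\oplus\operatorname{ran}A.\tag{5.1}$$

**THEOREM 5.1** *Suppose $L$ has closed range. Let $\alpha=(\delta/\rho)^2$, and let $g_\alpha$ be a Borel function on $[0,\infty)$ with*
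$$\max\Big\{0,\frac{3\lambda-\alpha}{3\lambda+\alpha}\Big\}\le\lambda g_\alpha(\lambda)\le\min\Big\{1,\frac{2\lambda}{\lambda+3\alpha}\Big\},\qquad\lambda>0.\tag{5.2}$$
*Then $\kappa(R_\alpha)\le2/\sqrt3$. Condition (5.2) holds for each of*
$$g_\alpha(\lambda)=\frac{\lambda^{1/2}}{\lambda^{3/2}+\alpha^{3/2}},\qquad g_\alpha(\lambda)=\min\Big\{\frac1\lambda,\frac2{\lambda+3\alpha}\Big\}.\tag{5.3}$$

*Proof.* Put $p(\lambda)=\lambda g_\alpha(\lambda)$ and $r=1-p$. Condition (5.2) says that
$$0\le p\le\frac{2\lambda}{\lambda+3\alpha},\qquad0\le r\le\frac{2\alpha}{\alpha+3\lambda}.$$
These inequalities are equivalent to
$$r^2+3\alpha\lambda g_\alpha^2\le1,\qquad p^2+3\lambda r^2/\alpha\le1.\tag{5.4}$$

Let $x$ be consistent with $v$, and put $z=Lx$ and $\xi=v-Tx$. Writing $x=x_0+L_0^\dagger z$ with $x_0\in\ker L$, and using (5.1), we find
$$L(R_\alpha v-x)=-r(A^*A)z+g_\alpha(A^*A)A^*\xi,$$
$$T(R_\alpha v-x)=\big(\Pi+p(AA^*)\big)\xi-Ar(A^*A)z.$$
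Divide these equations by $\rho$ and $\delta$ respectively. Each right side then has the form $B_1a+B_2b$ with $\|a\|,\|b\|\le1$, where $(B_1,B_2)$ is
$$\big(r(A^*A),\ \sqrt\alpha\,g_\alpha(A^*A)A^*\big)\quad\text{or}\quad\big(\Pi+p(AA^*),\ Ar(A^*A)/\sqrt\alpha\big).$$
In both cases $B_1B_1^*+3B_2B_2^*\le I$, by (5.4) and the spectral theorem. In the second case we also use $p(0)=0$ and $\operatorname{ran}\Pi\subseteq\ker A^*$. So the row operator $(B_1,\sqrt3B_2)$ is a contraction, and
$$\|B_1a+B_2b\|^2\le\|a\|^2+\tfrac13\|b\|^2\le\tfrac43.$$
Proposition 2.1 gives the bound on $\kappa(R_\alpha)$.

For the first function in (5.3), $p=s^3/(1+s^3)$ with $s=\sqrt{\lambda/\alpha}$. The nontrivial inequalities in (5.2) reduce to $(s-1)^2(s+2)\ge0$ and $(s-1)^2(2s+1)\ge0$. In particular the left side of (5.2) never exceeds the right side. For the second function, $p$ equals the right side. $\square$

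The constant $2/\sqrt3$ is forced by every ill-posed pair $(T,L)$, and not only by the example of Theorem 4.1.

**THEOREM 5.2** *Suppose $L$ has closed range and $T(D)$ is not closed. For every $\rho>0$ there are noise levels $\delta_n\to0$ such that any methods $R_n$ for these levels satisfy*
$$\liminf_{n\to\infty}\kappa(R_n)\ge\frac2{\sqrt3}.$$

*Proof.* By (5.1) the range of $A$ is not closed. So the spectrum of $(A^*A)^{1/2}$ contains positive numbers $s_n\to0$. Let $\delta_n=\rho s_n$. Passing to a subsequence, we may assume that $k=\kappa(R_n)$ stays bounded. We omit the index $n$, and all limits refer to $n\to\infty$.

Choose unit vectors $z_0,z_1,z_2$ in the spectral subspaces of $(A^*A)^{1/2}$ for the intervals
$$[0,s^2],\qquad[s-s^2,s+s^2],\qquad[\|A\|/2,\|A\|].$$
These subspaces are nonzero. For small $s$ the intervals are disjoint, so the $z_i$ are mutually orthogonal, and so are the $Az_i$. With $B=A/s$ we have
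$$\|Bz_0\|\to0,\qquad\|B^*Bz_1-z_1\|\to0,\qquad\|Bz_1\|\to1,\qquad\|Bz_2\|\to\infty.$$

Let $w=\frac23Bz_1$, and let $z$ be any of the four vectors
$$-\frac13z_1\pm\frac{\sqrt8}3z_0,\qquad z_1\pm\frac{\sqrt8}3\frac{z_2}{\|Bz_2\|}.$$
In each case $\|z\|\to1$ and $\|Bz-w\|\to1$. Hence there are numbers $t\to1$ such that all four elements $t\rho L_0^\dagger z$ are consistent with $v=t\delta w$.

Write $Rv=x_0+t\rho L_0^\dagger c$ with $x_0\in\ker L$ and $c\in Z$. By Proposition 2.1 and (5.1), all four vectors $z$ satisfy
$$\|c-z\|\le k/t,\qquad\|B(c-z)\|\le k/t.$$
In particular $c$ stays bounded. Put $a=\langle c,z_1\rangle$. Averaging over the signs in each pair gives
$$\frac{k^2}{t^2}\ge\frac89+\Big\|c+\frac{z_1}3\Big\|^2\ge\frac89+\Big(a+\frac13\Big)^2,$$
$$\frac{k^2}{t^2}\ge\frac89+\|B(c-z_1)\|^2\ge\frac89+(a-1)^2-o(1).$$
The last step uses $\langle B(c-z_1),Bz_1\rangle=a-1+o(1)$ and $\|Bz_1\|\to1$. One of $|a+\frac13|$ and $|a-1|$ is at least $\frac23$. Therefore $\liminf k^2\ge\frac43$. $\square$

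**Remarks.** Both functions in (5.3) belong to the class considered in [10], and the parameter choice is that of Theorem 3.2 there. That class therefore contains methods whose constant cannot be improved by any method, linear or not, uniformly for small $\delta$. The first function is a fractional Tikhonov filter of the type studied by Hochstenbach and Reichel [4]. The second has infinite qualification, since $\lambda g_\alpha(\lambda)=1$ for $\lambda\ge3\alpha$.
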